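# The asymptotic number of long circuits in irregular random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniform random graphs on $N$ vertices with prescribed degrees between two constants $d_-\ge3$ and $d_+$, and determine their number of circuits of length $L$ up to a factor which tends to one in probability. The result holds for $L/N$ in an open interval which always contains the most frequent length, and whose upper end is the maximal length when $d_+\le 2d_--2$. The number of circuits is the belief propagation estimate of Marinari and Semerjian, multiplied by a prefactor of order $1/N$ and by an explicit product over the short circuits of the graph. In the same range we obtain a deterministic counting algorithm of nearly linear cost and a Gaussian limit law for the logarithm of the count. We also show that unions of disjoint circuits outnumber single circuits by a factor of order $\sqrt N$. Hamiltonian circuits and Poissonian degrees are not covered.

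## I. INTRODUCTION

The number of copies of a large pattern in a random graph can be sought at two levels of accuracy. One may ask for its exponential growth rate, or for a formula whose ratio to the true number tends to one. This article deals with the second question when the pattern is a circuit (a cycle) visiting a finite fraction of the vertices.

For regular random graphs the answer is classical. By the work of Robinson and Wormald, Janson, and Garmo [1–3], the number $\mathcal N_L$ of circuits of length $L$ is its expectation times a factor of order one, determined by the short circuits of the graph. The same method compares Hamiltonian circuits with 2-factors [4,5]. It requires the second moment to be of the order of the squared first moment.

Marinari and Semerjian [6], following [7], argued that this requirement fails by an exponential factor when the degrees are not all equal. They replaced the expectation by a quantity computed on the graph itself: the Bethe approximation of a model whose configurations are unions of disjoint circuits. Their belief propagation (BP) algorithm left three questions open. Does it converge? What are the corrections to its prediction? At which order does the difference between circuits and unions of circuits appear?

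Much has since been proved on the length of the longest circuit of Poissonian graphs [8–10]. For counting problems on irregular sparse graphs, rigorous results mostly concern the logarithm of the count. Salez [11] justified the cavity method at order $N$ for a class of degree constraints, which does not contain the constraint "0 or 2". The fluctuations of the Ising free energy were obtained in [12]. Loop corrections to the Bethe approximation have been studied in physics [13–15]. We know of no asymptotic equivalent for the number of long circuits in a uniform random graph with bounded, unequal degrees.

We shall prove one, of the form
$$\mathcal N_L\simeq\frac{Y}{\sqrt{2LV}}\;u^{-L}Z_{\rm B}(u).$$
Here $u^{-L}Z_{\rm B}$ is the estimate of [6], $V$ is the Bethe variance of the length, and $Y$ is a product over short circuits. This answers the three questions for bounded degrees at least 3, when the activity $u$ lies in an explicit interval containing 1.

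The results are stated in Sec. II. In Sec. III we count unions of circuits, by adding the edges one at a time and showing that the errors of the Bethe approximation are summable. In Sec. IV we pass to single circuits of a given length. The tool there is a representation of $Z_{\rm B}^{-2}$ under which a finite fraction of the edges can be rewired exactly uniformly. Conclusions are drawn in Sec. V, and four appendices contain the more technical proofs.

## II. THE MODEL AND ITS BETHE APPROXIMATION

### A. The BP equations

Fix integers $3\le d_-\le d_+$. A *fragment* consists of vertices $i$, each carrying a set $\partial i$ of between $d_-$ and $d_+$ half-edges, and of a partial matching $h\mapsto\bar h$ of the half-edges. Matched pairs are edges; self-loops and multiple edges are allowed. Unmatched half-edges are *terminals*. A terminal $h$ bears a field $z_h$, equal to 1 unless otherwise stated.

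A configuration gives each half-edge a value $S_h\in\{0,1\}$, with $S_h=S_{\bar h}$ and with 0 or 2 occupied half-edges at each vertex. Its weight is $u^{|S|}\prod_hz_h^{S_h}$, where $|S|$ is the number of visited vertices and the product is over terminals. We write $Z$ for the total weight, $\mu$ for the Gibbs law and $\langle\cdot\rangle$ for its average. Without terminals $Z=\sum_L\mathcal N'_Lu^L$, where $\mathcal N'_L$ counts the unions of disjoint circuits of total length $L$.

Each half-edge $h\in\partial i$ has an outgoing message $y_h$ and an incoming message $\hat y_h$. The latter is $y_{\bar h}$, or $z_h$ for a terminal. The BP equations of [6], with messages multiplied by $\sqrt u$, are
$$y_h=g(\hat y_k:k\in\partial i\setminus h),\qquad g=\frac{u\,e_1}{1+u\,e_2},\tag{1}$$
where $e_1,e_2$ are the elementary symmetric polynomials of the arguments. At a fixed point we set
$$Z_{\rm B}=\frac{\prod_i\big(1+u\,e_2(\hat y_{\partial i})\big)}{\prod_{\{h,\bar h\}}(1+y_hy_{\bar h})},\qquad W=\frac Z{Z_{\rm B}},\qquad x_h=\frac{y_h\hat y_h}{1+y_h\hat y_h},\qquad v_h=x_h(1-x_h).$$
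For distinct $h,k\in\partial i$, let $w_{hk}=\sum_{j\le l}\hat y_j\hat y_l$, with $j,l$ running over $\partial i\setminus\{h,k\}$. With $e_1,e_2$ as in (1), define
$$P_{hk}=\frac{\hat y_k}{e_1},\qquad B_{hk}=P_{hk}\frac{1-uw_{hk}}{1+ue_2},\qquad K_{hk}=P_{hk}\frac{1+uw_{hk}}{1+ue_2}.$$
Our range of activities is $U=(u_-,u_+)$, where
$$u_-=\frac1{d_--1},\qquad u_+=\begin{cases}\infty&\text{if }d_+\le2d_--2,\\[1mm] \dfrac{d_+-2}{d_+-2d_-+2}&\text{otherwise.}\end{cases}$$
It always contains $u=1$.

**Lemma 1.** *Let $u\in U$. There are arbitrarily large compact intervals $I\subset(0,\infty)$ such that $g$ sends arguments in $I$ to the interior of $I$. For each of them there is $\rho<1$ such that, for arguments in $I$,*
$$\frac{\partial\ln y_h}{\partial\ln\hat y_k}=B_{hk},\quad|B_{hk}|\le\rho K_{hk},\quad P_{hk}\le\rho,\quad\sum_kK_{hk}=\sum_kP_{hk}=1,\quad v_hK_{hk}=v_kK_{kh}.\tag{2}$$

*Proof.* As $u<u_+$, we can choose $\theta>0$ with $\frac{u-1}{u(d_--2)}<\theta<\frac2{d_+-2}$. Take $I=[\theta/\Lambda,\Lambda]$ with $\Lambda$ large. The function $g$ is monotone in each argument separately, so its extrema are attained at corners. Suppose that $j$ of its $d-1$ arguments equal $\Lambda$ and the others $\theta/\Lambda$. As $\Lambda\to\infty$, $g$ is equivalent to
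$$\frac{u(d-1)\theta}\Lambda\ \ (j=0),\qquad\frac{u\Lambda}{1+u(d-2)\theta}\ \ (j=1),\qquad\frac2{(j-1)\Lambda}\ \ (j\ge2).$$
All these values are interior to $I$.

The derivative in (2) is a direct computation. The inequalities hold because $w_{hk}$ and the $\hat y_k$ stay in compact subsets of $(0,\infty)$. The normalization of $K$ is the identity $\sum_k\hat y_kw_{hk}=e_1e_2$. Finally $v_hK_{hk}=u\hat y_h\hat y_k(1+uw_{hk})/(1+ue_2(\hat y_{\partial i}))^2$ is symmetric. ∎

We fix such an $I$ containing 1, and take all fields in $I$. By (2), BP contracts the logarithms of the messages in the maximum norm. It therefore has a unique positive fixed point, reached from any positive initial condition. Each message is determined up to $O(\rho^r)$ by the neighbourhood of radius $r$.

For a circuit $\mathcal C$, let $B_{\mathcal C}$, $P_{\mathcal C}$, $K_{\mathcal C}$ be the products of $B_{hk}$, $P_{hk}$, $K_{hk}$ over its vertices, where $\mathcal C$ enters through $h$ and leaves through $k$.

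We recall two standard facts [13,16]. First, $Z_{\rm B}$ is stationary in the messages, so that $\partial\ln Z_{\rm B}/\partial\ln z_h=x_h$. Second, the weight of a configuration is $Z_{\rm B}$ times the product of its vertex beliefs, divided by the product of its edge beliefs. Hence $W=1$ on a forest. If the fragment has a single circuit $\mathcal C$, then $W$ is the trace of a product of $2\times2$ stochastic matrices with determinants $B_{hk}$. In that case
$$W=1+B_{\mathcal C},\qquad W\,\mu(\mathcal C\subset S)=P_{\mathcal C}.\tag{3}$$

### B. The counting formula

Let $G$ be uniform among the simple graphs on $N$ vertices with given degrees in $[d_-,d_+]$. We assume that the fraction of vertices of degree $d$ converges to $q_d$. Define
$$L_{\rm B}(u)=\frac{d\ln Z_{\rm B}}{d\ln u}=\frac12\sum_hx_h,\qquad V(u)=\frac{dL_{\rm B}}{d\ln u}.$$
We show in App. A that $V/N$ is bounded above and below. By local convergence $L_{\rm B}/N$ tends in probability to a continuous, strictly increasing function $\ell(u)$, which is the one given by the cavity equations of [6].

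The corrections due to short circuits are
$$\tilde Y_R=\prod_{|\mathcal C|\le R}(1+B_{\mathcal C}),\qquad Y_R=\sqrt{e^{\gamma_{\rm E}}R}\prod_{|\mathcal C|\le R}(1+B_{\mathcal C}-P_{\mathcal C}),$$
where $\gamma_{\rm E}$ is Euler's constant. The sign $\simeq$ means that the ratio of the two sides tends to one in probability, as $N\to\infty$ and then $R\to\infty$.

**Theorem.**

*(i) For every $u\in U$,*
$$\sum_L\mathcal N_Lu^L\simeq\sqrt{\frac\pi{L_{\rm B}}}\;Y_R\,Z_{\rm B},\qquad\sum_L\mathcal N'_Lu^L\simeq2\,\tilde Y_R\,Z_{\rm B}.$$
*At $u=1$ the first formula gives the total number of circuits of $G$.*

*(ii) Let $L/N$ converge to a point of the open interval $\ell(U)$. With high probability $L_{\rm B}(u)=L$ has a unique solution $u\in U$, and at this value*
$$\mathcal N_L\simeq\frac{Y_R}{\sqrt{2LV}}\;u^{-L}Z_{\rm B},\qquad\mathcal N'_L\simeq\sqrt{\frac2{\pi V}}\;\tilde Y_R\,u^{-L}Z_{\rm B}.\tag{4}$$

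*(iii) In both cases $\ln Y_R$ and $\ln\tilde Y_R$ are bounded in probability as $N\to\infty$, with bounds independent of $R$.*

**Corollary.** *Let $L/N\to\ell(u)$ with $u\in U$. There are deterministic $b_N$ such that $(\ln\mathcal N_L-b_N)/\sqrt N$ converges in law to a centred Gaussian. Its variance is positive unless $\frac{u(d-1)-1}{(d-1)(d-2)}$ takes the same value for all $d$ with $q_d>0$.*

Let us comment on these statements.

- For any prescribed relative error and failure probability, (4) can be evaluated in $O(N\ln^2N)$ arithmetic operations, by bisection on $u$ with $O(\ln N)$ sweeps of BP per step.
- The ratio $\mathcal N_L/\mathcal N'_L$ is of order $N^{-1/2}$.
- If $u_+=\infty$, the bound $\mathcal N_L\le u^{-L}Z$ at large $u$ excludes, with high probability, all circuits longer than $(\sup\ell(U)+\varepsilon)N$. The upper end of our interval is then the maximal length. This applies to the mixtures of degrees 3 and 4 studied in [6].
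- For $d$-regular multigraphs the Poisson law of short circuits gives $Y_R$ the limiting mean $\sqrt{(d-2\ell)/(2\ell(d-2))}$, and $V=N(1-\ell)(d-2\ell)/(d-2)$. The prefactor in (4) then has mean $1/(2L\sqrt{1-\ell})$, in agreement with the exact first moment [3,6].

## III. THE NUMBER OF UNIONS OF CIRCUITS

### A. Definitions

We work in the configuration model. It is simple with probability bounded below, so statements in probability transfer to simple graphs. We use its standard properties [17]: local convergence, Poisson limits for short circuits with their neighbourhoods, and Azuma's inequality for functions that change by $O(1)$ when two edges are switched. Constants $C,c$ may depend on $d_\pm$ and $u$, and further dependences are shown by subscripts. All estimates are locally uniform in $u$, so that $u$ may be replaced by a convergent sequence.

A *uniform fragment* has $n$ vertices of given degrees and a uniform partial matching leaving $t$ terminals. Marked terminals $a,b,\dots$ are drawn uniformly without replacement. Suppose we delete a set $\Gamma$ of vertices found by exploration, and condition on $\Gamma$, its inner edges and its terminals. The rest is then a uniform fragment, in which the half-edges formerly attached to $\Gamma$ are uniformly marked terminals.

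The error of BP is measured by
$$\xi_h=S_h-x_h,\qquad m_J=\Big\langle\prod_{h\in J}\xi_h\Big\rangle,\qquad\bar m=\frac1t\sum_{a\text{ terminal}}|m_a|.$$

The dependence of the messages on the fields is measured by a random walk. Having entered a vertex through $h$, the walk dies with probability $1-\rho$, and otherwise chooses $k$ with probability $K_{hk}$. It exits if $k$ is a terminal, and enters through $\bar k$ if not. Let $\gamma_{hb}$ be the probability that the walk started at $h$ exits at $b$, and let $\gamma_A=\sum_{a,b\in A}\gamma_{ab}$.

**Lemma 2** (proved in App. A).

*(a) For all fields in $I$,*
$$\Big|\frac{\partial\ln y_h}{\partial\ln z_b}\Big|\le\gamma_{hb},\qquad\sum_b\gamma_{hb}\le1,\qquad\sum_h\gamma_{hb}\le C,\qquad\Big|\frac{\partial\gamma_{hb}}{\partial\ln z_c}\Big|\le C\min(\gamma_{hb},\gamma_{hc}).$$
*The derivatives of $\ln K_{hk}$, $\ln P_{hk}$ and $B_{hk}/K_{hk}$ in $\ln z_b$ are $O(\gamma_{hb})$. In particular, a change of one field multiplies the product of the $K_{hk}$, or of the $P_{hk}$, along any path by a bounded factor.*

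*(b) Joining two terminals acts on the messages as a change of two fields. It changes $\ln Z_{\rm B}$ and $L_{\rm B}$ by $O(1)$, and multiplies $W$ by at most $C$.*

*(c) Let $F'$ be obtained from $F$ by joining a set $A$ of terminals to a fragment $\Gamma$ of bounded size. Let $\nu$ and $W_\Gamma$ be the Gibbs law and the ratio $W$ of $\Gamma$ in the fields $(y_c)_{c\in A}$ of $F$. Let $s$ denote the spins on the joining edges, and $\beta$ the product law with means $(x_c)_{c\in A}$. For $f$ depending on the configuration of $\Gamma$,*
$$W'\langle f\rangle'=e^{O(\gamma_A)}\,W\,W_\Gamma\;\nu\Big[f\,\frac{\mu(s)}{\beta(s)}\Big],\qquad\frac{\mu(s)}{\beta(s)}=\sum_{J\subset A}m_J\prod_{c\in J}\frac{s_c-x_c}{v_c}.\tag{5}$$
*The implied constant depends on the size of $\Gamma$. A further factor $\xi_b$, for a terminal $b\notin A$ of $F$, replaces $m_J$ by $m_{J\cup b}$. The formula also holds when terminals $a,b$ are joined directly, with $W_\Gamma=1$ and $\nu$ giving odds $y_ay_b$ to the new edge.*

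*(d) In a uniform fragment with $n\ge n_0(k)$, $\ \mathbb E\sum_{|\mathcal C|=k}(K_{\mathcal C}+P_{\mathcal C})\le C/k$.*

We also need a rough bound at the exponential scale.

**Lemma 3** (proved in App. B). *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large uniform fragments. Outside an event $\mathcal X$ with $\mathbb E[1+W^3;\mathcal X]\le e^{-n}$,*
$$W\,\mu\Big(\sum_h\alpha_h\xi_h\ge\varepsilon n\Big)\le e^{-cn}\quad\text{for all coefficients }|\alpha_h|\le1.$$
*In particular $\mathbb E[W^3;\sum_h|m_h|\ge2\varepsilon n]$ is exponentially small.*

### B. Correlations between terminals

The next lemma uses the exchange of trails between two configurations, as in [18]. McQuillan [19] developed this device for general vertex constraints under the name of winding.

**Lemma 4.** *In any fragment, if $f$ depends on the spins of a set $J$ of terminals, then*
$$\sum_{a\notin J}|\mathrm{Cov}(S_a,f)|\le|J|\,\|f\|_\infty,\tag{6}$$
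*the sum being over terminals. For $|J|$ fixed and $t$ large, the average of $|m_J|$ over one element of $J$, the others being fixed, is $O(\bar m+1/t)$. If $|J|\ge3$, its average over all elements is $O(\bar m^2+t^{-5/4})$.*

*Proof.* Take two independent configurations $S,S'$. At each vertex they differ on 0, 2 or 4 half-edges. Pair these half-edges. When there are four, choose uniformly one of the two pairings which match those of $S$ with those of $S'$.

The difference splits into closed trails and trails joining two terminals. Write $a\sim b$ when a trail joins $a$ and $b$. Exchanging $S$ and $S'$ along the trail from $a$ preserves the joint law and reverses $S_a-S'_a$. Hence
$$\mathrm{Cov}(S_a,f)=\sum_{b\in J}\big\langle(S_a-S'_a)f(S);\,a\sim b\big\rangle.\tag{7}$$
This gives (6). The first average follows from $m_J=m_am_{J\setminus a}+\mathrm{Cov}(S_a,\prod_{h\in J\setminus a}\xi_h)$.

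Put $\zeta_h=S_h-\langle S_h\rangle$. For coefficients $|\alpha_c|\le1$ on the terminals, (6) bounds the variance of $\sum\alpha_cS_c$ by $2t$, whatever the positive fields. Thus $\langle e^{\theta\sum\alpha_c\zeta_c}\rangle\le e^{\theta^2t}$, and $|\sum\alpha_c\zeta_c|\le t^{3/4}$ except with probability $2e^{-\sqrt t/4}$.

For $|J|\ge3$, expand $\langle\prod_J\zeta_h\rangle$ by (7). In the term $a\sim b$, average the absolute value over a third index $c$, taking for $\alpha_c$ the sign of the term. The result is $O(t^{-1/4}\,\mathbb P(a\sim b)+e^{-\sqrt t/4})$, and a further average over $b$ gives $O(t^{-5/4})$. The last claim follows on substituting $\xi_h=\zeta_h+m_h$. ∎

The bound $1/t$ on a typical covariance is not summable over $t$. We shall improve it by a cavity recursion in the style of [20], and must first control the nonlinear terms of this recursion. Let $\Omega_R$ be the event that the balls of radius $R$ around the vertices of $a$ and $b$ are disjoint trees.

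**Lemma 5.** *For every $\varepsilon>0$ there are $R$ and $C_\varepsilon$ such that, for $t$ large enough,*
$$\mathbb E[W^3\bar m^2]\le2\varepsilon\,\mathbb E[W^3\bar m]+C_\varepsilon\mathbb E\big[W^3(t^{-2}+\mathbb 1_{\Omega_R^c})\big]+n^{-2}.$$

*Proof.* Terminals on isolated vertices have $m_a=0$. We may therefore assume that there are at least $c_\varepsilon n$ edges, since otherwise $\bar m<\varepsilon$.

Join $a$ and $b$ into an edge $e$ of a new fragment $F'$. By (6) with $f=\mathbb 1\{S_a=S_b\}$, and by Lemma 2(a,b),
$$W'|\bar m'-\bar m|\le CW/t.\tag{8}$$
Suppose that $\bar m\ge\varepsilon$. With conditional probability at least $\varepsilon^2/20$, the numbers $m_a,m_b$ have the same sign and modulus at least $\varepsilon/2$, while $|\mathrm{Cov}(S_a,S_b)|\le t^{-1/2}$. Now $W'm'_e/W$ equals, up to a factor bounded above and below,
$$(1-x'_e)\langle S_aS_b\rangle-x'_e\langle(1-S_a)(1-S_b)\rangle.$$
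Under the product law with means $x_a,x_b$ this expression would be $O(\gamma_{\{a,b\}})$. On $\Omega_R$ with $R$ large we thus get $W'|m'_e|\ge c\varepsilon W$. This implies $W'\ge c\varepsilon W$, $|m'_e|\ge c'\varepsilon$ and, by (8), $\bar m'\ge\varepsilon/2$. Therefore
$$\mathbb E[W^3;\bar m\ge\varepsilon]\le C_\varepsilon\mathbb E\big[W'^3\bar m'^2;|m'_e|\ge c'\varepsilon\big]+C_\varepsilon\mathbb E[W^3;\Omega_R^c].$$

Given $F'$, the edge $e$ is uniform. By Lemma 3, for any $\varepsilon'>0$ the first expectation on the right is at most $\varepsilon'\mathbb E[W'^3\bar m'^2]$ plus an exponentially small term. By (8), $W'^3\bar m'^2\le CW^3(\bar m^2+t^{-2})$. Taking $\varepsilon'$ small and using $\bar m^2\le\varepsilon\bar m+\mathbb 1\{\bar m\ge\varepsilon\}$ concludes the proof. ∎

### C. The cavity recursion

For a large constant $\Lambda$ and a small $\kappa\in(0,1/4]$, both fixed below, put
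$$X=|m_a|+\Lambda|m_{ab}|+\Lambda^2\gamma_{aa}+\Lambda^3\gamma_{ab},\qquad\eta=\frac{t^{-\kappa}+(t/n)^\kappa}t,$$
and let $\Delta=\mathbb E[W^3X]$ and $\Delta(R)=\mathbb E[W^3X;\Omega_R]$. By (5), joining $a$ and $b$ gives
$$\mathbb E|W'^3-W^3|\le C\Delta,\qquad\mathbb E\big[|W'^3-W^3|;\Omega_R\big]\le C\Delta(R).\tag{9}$$

**Proposition 6.** *All uniform fragments satisfy $\mathbb EW^3\le C$. There is $t_0$ such that $\Delta\le C\eta$ for $t\ge t_0$. For $t\ge\delta n$ and fixed $R$, $\ \Delta(R)\le C_\delta(e^{-cR}+o(1))/n$.*

*Proof. Step 1: removing a tree.* Let $F'$ be a uniform fragment with many terminals, and denote its quantities by primes. Fix $r$, and work on $\Omega_R$ with $R\ge R_0(r)$. Let $\Gamma$ be the tree of vertices at distance less than $r$ from $a$. Call $F$ the rest and $A$ its new terminals. Every pair in $A\cup b$ satisfies $\Omega_{R-r}$ in $F$.

Let $\pi_c$ be the probability that the walk from $a$ leaves $\Gamma$ towards $c\in A$, computed in the fields $(y_c)$ of $F$. Then $\sum_c\pi_c\le\rho^r$, and $|\mathrm{Cov}_\nu(S_a,s_c)|\le\pi_c$ by (2).

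Apply (5) with $f=1$ and with $f=S_a-\nu(S_a)$. With $\gamma=\gamma_{A\cup b}$ and $J\subset A$, we get
$$\begin{aligned}
W'/W&\le C+C_r\Big(\gamma+\sum_{J\ne\emptyset,\{c\}}|m_J|\Big)\quad\text{for each }c\in A,\\
W'|m'_a|/W&\le C\sum_c\pi_c|m_c|+C_r\Big(\gamma+\sum_{|J|\ge2}|m_J|\Big),\\
W'|m'_{ab}|/W&\le C\sum_c\pi_c|m_{cb}|+C_r\Big(\gamma+\sum_{|J|\ge2}|m_{J\cup b}|\Big).
\end{aligned}$$

A walk from $a$ back to $a$ must leave $\Gamma$ and re-enter it. For $R_0$ large its exit probabilities in $F'$ are at most $2\pi_c$. Apply the last bound of Lemma 2(a), changing first the fields on $A\setminus c$ and then the field on $c$. This gives
$$\gamma'_{aa}\le C\sum_c\pi_c\gamma_{cc}+C_r\sum_{c\ne c'}\gamma_{cc'}.$$
We take $R_0$ so large that $C_r\gamma\le1$ in the bound on $W'/W$.

We now average over the marked terminals of $F$. Replacing $y_c$ by 1 changes $\pi_c$ by a factor bounded independently of $r$, and makes it independent of the choice of $c$. Each sum weighted by $\pi_c$ therefore contributes at most $C\rho^r$ times the corresponding average. By Lemma 4, the terms $m_J$ with at least three indices average to $O_r(\bar m^2+t^{-5/4})$. So do the products of $m_c$ or $m_{cb}$ with an $m_J$, $J\ne\emptyset,\{c\}$.

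The resulting system is triangular in the four components of $X$. The last component is bounded directly, since on $\Omega_R$ the walk needs at least $R$ steps to reach $b$. Choosing $r$ and then $\Lambda$ large, we obtain
$$\Delta'(R)\le\max\Big\{\tfrac18\Delta(R-r)+C\,\mathbb E\big[W^3(\bar m^2+t^{-5/4})\big]\Big\}+\frac{C\rho^R}{t'}\,\mathbb EW'^3.\tag{10}$$
The maximum is over the possible degree sequences and terminal numbers of $F$. Only $A\neq\emptyset$ contributes, so $F$ has fewer edges than $F'$. Moreover $|t-t'|$ and $n'-n$ are bounded.

*Step 2: induction.* Let $\Phi=M\exp\{\lambda[t^{-\kappa}-(t/n)^\kappa]\}$. We prove by induction on the number of edges that
$$\mathbb EW^3\le\Phi,\qquad\Delta\le\Theta\,\Phi\,\eta\qquad(t\ge t_0).\tag{11}$$
The constants are chosen in the order $\Theta,\lambda,t_0,M$. The last is so large that $\Phi\ge1$ and that (11) holds whenever $n\le t_0^4$.

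Without edges $W=1$. Otherwise the first inequality follows from (9) and the induction hypothesis, because $\Phi(t-2,n)\ge(1+2\kappa\lambda\eta)\Phi(t,n)$ and we may take $2\kappa\lambda\ge C\Theta$.

For the second inequality we first check that
$$\mathbb E[W^3;\Omega_R^c]\le C_1^R\,\Phi/n\qquad(1\le R\le\sqrt n),\tag{12}$$
with $C_1$ independent of the constants above. On $\Omega_R^c$, some non-backtracking walk of at most $2R+1$ steps from one marked terminal meets itself or the vertex of the other. There are at most $C^R$ sequences of instructions for such a walk, and each succeeds with probability $O(R^2/n)$. Delete the visited vertices. Then cut $O(R)$ uniform edges, so that at least $t$ terminals, or no edges, remain. By Lemma 2(b) this costs a factor $C^R$ in $W^3$. Since $\Phi$ decreases with $t$ and increases with $n$, (12) follows.

Now apply (10) with $R=\max\{R_0,\lfloor\ln(n'/t')/(2\ln C_1)\rfloor\}$. For $\kappa$ small enough, both $\rho^R/t'$ and $C_1^R/n'$ are $O(\eta')$.

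We discard the cases where $F$ has fewer than $t_0$ terminals. They require $t'\le2t_0$ and a second terminal in $\Gamma$. By (12) they contribute $O(\Phi't'/n')$, which is $O(\Phi'\eta')$ since $n'>t_0^4$.

In the other cases $\Phi\eta\le2\Phi'\eta'$ for $t_0$ large. Lemma 5 with a small fixed $\varepsilon$, together with (12), then gives
$$\Delta'\le\tfrac14\max\Delta+C\Phi'\eta'\le(\Theta/2+C)\,\Phi'\eta'.$$
The choice $\Theta=2C$ closes the induction. As $\Phi$ is bounded, the first two claims follow; for $t<t_0$ we use Lemma 2(b).

*Step 3.* If $t\ge\delta n$, Lemma 3 shows that $\mathbb E[W^3;\bar m\ge\varepsilon]$ is exponentially small for every $\varepsilon$. Since $\Delta=O_\delta(1/n)$, we get $\mathbb E[W^3\bar m^2]=o(1/n)$. Iterating (10) from $R$ down to $R_0$ proves the last claim. ∎

### D. The short circuits and the last edges

**Proposition 7.** *We have $W(G)\simeq2\tilde Y_R$. Let $\Gamma$ be the union of the balls of fixed radius around one or two uniform vertices, or the union of all circuits of length at most $R$. Then the total variation distance between $\mu$ restricted to $\Gamma$ and the Gibbs law of $\Gamma$ in the BP fields tends to zero in probability.*

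*Proof.* Reveal the edges of $G$ in uniform order, and let $F_t$ be the fragment with $t$ terminals. By Lemma 2(d) and $|B_{\mathcal C}|\le\rho^{|\mathcal C|}K_{\mathcal C}$, each $F_t$ satisfies, for $N$ large,
$$\mathbb E|\ln\tilde Y_{R'}-\ln\tilde Y_R|\le C\rho^R\qquad(0\le R\le R').\tag{13}$$

*The range $t\ge\delta N$.* We follow $W/\tilde Y$, with $\tilde Y=\tilde Y_{2R+1}$, from its initial value 1.

When $a$ and $b$ are joined, the new circuits change $\ln\tilde Y$ by $O(\gamma_{ab})$. By Lemma 2(a), an existing circuit changes it by at most
$$C\rho^{|\mathcal C|}K_{\mathcal C}\sum_{h\in\mathcal C}(\gamma_{ha}+\gamma_{hb}).$$
The expected absolute change is thus $O(1/t)$. On $\Omega_R$ no circuit counted in $\tilde Y$ is created, and every circuit $\mathcal C$ is at distance more than $R-|\mathcal C|$ from $a$ and $b$. The expected absolute change on $\Omega_R$ is therefore $O(e^{-cR}/t)$.

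Together with (9) and Proposition 6, these bounds show that $\sup_tW$ and $\sup_t|\ln\tilde Y|$ are tight, uniformly in $R$. They also show that the steps satisfying $\Omega_R$ change $(W/\tilde Y)^3$ by a total which vanishes in probability as $N\to\infty$ and then $R\to\infty$.

A given step violates $\Omega_R$ with probability $O_R(1/N)$. Condition on such a step and on the union $\Gamma$ of the two balls, and let $\Gamma'$ be $\Gamma$ with the new edge. With high probability $\Gamma'$ has exactly one circuit, of length at most $2R+1$, and all other short circuits are far away.

Apply (5) to attach $\Gamma$, and then $\Gamma'$ instead, to the remaining fragment $F^\circ$. By Proposition 6 and Lemma 4, the values of $W$ before and after the step are $W^\circ W_\Gamma+o(1)$ and $W^\circ W_{\Gamma'}+o(1)$. By (3), $W/\tilde Y$ changes by $o(1)$ in probability. The expected number of these steps is bounded, so their total effect is $o(1)$.

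We have shown that $W\simeq\tilde Y_R$ at $t\approx\delta N$.

*The range $t\le\delta N$.* By (9), the expected variation of $W^3$ between $\delta N$ and a fixed $t\ge t_0$ is $O(\delta^\kappa+t^{-\kappa})$. For fixed $R$, the last $\delta N/2$ edges change $\tilde Y_R$ by a factor which tends to one in probability as $\delta\to0$. With (13), it follows that $W(F_t)/\tilde Y_R(G)$ is close to one in probability when $t$ and $R$ are large constants.

*The last edges.* Consider a uniform fragment with $t$ fixed. For spins $s$ on its terminals, put $W(s)=W\mu(s)/\beta(s)$. This vanishes if $\sum_hs_h$ is odd. We claim that
$$W(s)-W(0)\to0\quad\text{in probability, if }\textstyle\sum_hs_h\text{ is even}.\tag{14}$$

Join the terminals in pairs on which $s$ is constant. If $t$ is odd, leave out one terminal with $s_h=0$; parity then forces its spin to be 0. The result $F'$ is uniform, and the new edges are uniform among its edges.

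Let $Q$ be the average over the edges of $\xi_e^1\xi_e^2$, for two independent configurations of $F'$. Lemma 3 with $\alpha=\pm\xi^2$ gives $W'\langle|Q|\rangle'\to0$. The average of $m_J'^2$ over sets of $j\ge1$ edges is $\langle Q^j\rangle'+o(1)$. Hence $W'm'_J\to0$ for every nonempty set $J$ of new edges. By (5), $W(s)$ and $W(0)$ both equal $W'+o(1)$, up to a common factor $1/(1-x_h)$ if $t$ is odd. This proves (14).

For $F_t$ with $t$ even we thus have $W(0)=W(G)+o(1)$, and
$$W(F_t)=\sum_s\beta(s)W(s)=\tfrac12\Big(1+\prod_h(1-2x_h)\Big)W(G)+o(1).$$
Letting $t\to\infty$ gives $W(G)\simeq2\tilde Y_R$. In particular $\ln W(G)$ is tight.

The statement on $\Gamma$ follows by inserting (14), for the fragment $G\setminus\Gamma$, into (5). When $\Gamma$ is the union of the short circuits, this fragment is conditioned on there being no other short circuit, an event whose probability is bounded below. ∎

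Let $\mathcal A_R$ be the event that $S$ contains no circuit of length at most $R$. By (3) and Proposition 7,
$$\sqrt{e^{\gamma_{\rm E}}R}\ \mu(\mathcal A_R)=Y_R/\tilde Y_R+o(1).\tag{15}$$
Apply this and Proposition 7 at the activities $u$ and $ue^{\theta/\sqrt N}$. As the third derivative of $\ln Z_{\rm B}$ in $\ln u$ is $O(N)$, we get for every real $\theta$
$$\big\langle\mathbb 1_{\mathcal A_R}e^{\theta(|S|-L_{\rm B})/\sqrt N}\big\rangle=\mu(\mathcal A_R)\,e^{\theta^2V/2N}+o(1)\tag{16}$$
in probability. The same holds without the event $\mathcal A_R$. So $|S|$ is asymptotically Gaussian, with mean $L_{\rm B}$ and variance $V$, and asymptotically independent of $\mathcal A_R$.

## IV. FROM UNIONS TO SINGLE CIRCUITS

The event that $S$ is a single circuit of length $L$ has Gibbs probability of order $1/N$, so local estimates do not reach it. We study it under the law
$$\mathbb Q(G,S^1,S^2)\propto\mathbb P(G)\,\frac{u^{|S^1|+|S^2|}}{Z_{\rm B}(G)^2}.$$
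For any function $D$ of a configuration,
$$\mathbb E\big[W^2\langle D\rangle^2\big]=\mathbb E[W^2]\;\mathbb Q\big[D(S^1)D(S^2)\big].\tag{17}$$
Since $\mathbb EW^3\le C$ and $\mathbb EW^2\ge c$, events of $G$ with small, or exponentially small, probability remain so under $\mathbb Q$. Given the spins, the matching would be uniform were it not for the factor $Z_{\rm B}^{-2}$. We now remove this obstacle.

### A. Free edges

Fix $d$ with $q_d>0$, and let $y^*$ be the positive fixed point of (1) for $d$-regular graphs. Fix a large integer $r$. Define a depth for each $h\in\partial i$ by $\mathrm{dep}(h)=0$ if $i$ does not have degree $d$, and otherwise by
$$\mathrm{dep}(h)=\min\Big\{r,\ 1+\min_{k\in\partial i\setminus h}\mathrm{dep}(\bar k)\Big\}.$$
This recursion has a unique solution. Call an edge *regular* if both its halves have depth $r$, and let $H$ be $G$ with its regular edges cut. Re-pairing the terminals of $H$ leaves every $\mathrm{dep}(\bar k)$ unchanged, and so leaves $H$ unchanged. This is a simple case of the colouring by neighbourhoods of [21].

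The next lemma introduces auxiliary variables which absorb the interaction, in the spirit of [22].

**Lemma 8.** *For $r$ large there is a random object $\Pi$, drawn given $G$, which specifies some of the edges of $G$. Calling the other regular edges* free*, one has:*

*(a) $Z_{\rm B}(G)^{-2}\,\mathbb P(\Pi\,|\,G)$ is unchanged by any re-pairing of the half-edges of the free edges.*

*(b) Given $G$ and a set $J$ of regular edges, the probability that more than $|J|/(2d)$ of them are not free is at most $e^{-c|J|}$.*

*Proof.* Let $y^0$ be the BP solution on $H$ with all fields equal to $y^*$. By induction $|\ln(y_h^0/y^*)|\le C\rho^{\mathrm{dep}(h)}$. Take $\varepsilon$ small, then $r$ with $\rho^r\le\varepsilon^2$, and write $\hat y_h=\hat y_h^0e^{\varepsilon\omega_h}$. The BP equations of $G$ become power series,
$$\omega_h=\sum_{\mathbf j}c_{\mathbf j}\prod_k\omega_k^{j_k},\tag{18}$$
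where $k$ runs over the other half-edges at the vertex of $\bar h$. The coefficients depend only on $H$ and $\bar h$. The constant one is $O(\varepsilon)$, the linear ones are $B^0_{\bar hk}$, and the others are at most $C^{|\mathbf j|}\varepsilon^{|\mathbf j|-1}$ in modulus. Hence $\sum|c_{\mathbf j}|\le\rho+C\varepsilon<1$.

Define a random procedure, called at $h$, as follows. It looks up $\bar h$. It selects $\mathbf j$ with probability $|c_{\mathbf j}|$, and returns 0 if nothing is selected. Otherwise it makes $j_k$ independent calls at each $k$, and returns the product of their outputs times the sign of $c_{\mathbf j}$.

Choose $c_0>0$, independent of $\varepsilon$, with $e^{c_0}(1+\rho)<2$ and $e^{c_0}\rho<1$. For small $\varepsilon$, induction on the number of generations shows that the total number $T$ of calls satisfies $\mathbb Ee^{c_0T}\le2$. So the procedure terminates. Its mean outputs lie in $[-1,1]$ and solve (18), hence by uniqueness they are the $\omega_h$.

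Sharing each edge term between its two ends writes $\ln Z_{\rm B}$ as a sum over $i$ of analytic functions of $\hat y_{\partial i}$. Expand these in $\omega$ and sample a monomial in the same way. We get
$$\ln Z_{\rm B}(G)=\psi(H)+C_0\varepsilon\sum_i\mathbb E\,o_i,$$
where $o_i\in\{-1,0,1\}$ is the output of a run rooted at $i$.

The *record* $\tau$ of a run lists its root, its random choices and the edges it looked up. Let $p(\tau)$ be the product of the probabilities of its choices and $o(\tau)$ its output. Put
$$\lambda(\tau)=2C_0\varepsilon\,p(\tau)\,(1-o(\tau))\ge0,$$
which depends only on $H$ and $\tau$. Let $\Pi$ be a Poisson process of intensity $\lambda$ on the records whose edges all belong to $G$. It specifies the edges occurring in its records.

The total intensity is $2C_0\varepsilon N+2\psi(H)-2\ln Z_{\rm B}(G)$. Therefore
$$Z_{\rm B}(G)^{-2}\,\mathbb P(\Pi\,|\,G)=e^{-2C_0\varepsilon N-2\psi(H)}\prod_\tau\frac{\lambda(\tau)^{\Pi(\tau)}}{\Pi(\tau)!},$$
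which proves (a).

For (b), let $|\tau|$ be the number of calls in $\tau$, and weight each run by $e^{c_0|\tau|}$. Along a chain of calls, the step from $h$ to $k$ then has weight at most
$$e^{c_0}\sum_{\mathbf j}|c_{\mathbf j}|\,j_k\,2^{|\mathbf j|-1}\le\rho'K^0_{\bar hk},$$
with $\rho'<1$ independent of small $\varepsilon$. We have $v^0_h=(1+O(\varepsilon^2))v^0_{\bar h}$ and, by (2), $\sum_{\bar h}v^0_{\bar h}K^0_{\bar hk}=v^0_k$. The chains of $j$ calls which end at a given half-edge, summed over all roots, thus have total weight at most $C\rho''^j$ with $\rho''<1$. Hence, for every edge $e$,
$$\sum_{\tau\ni e}\lambda(\tau)e^{c_0|\tau|}\le C\varepsilon.$$
The number $n_J$ of specified edges in $J$ consequently satisfies $\mathbb Ee^{c_0n_J}\le e^{C\varepsilon|J|}$. This gives (b) for $\varepsilon$ small. ∎

From now on $r$ is fixed, and constants may depend on $r$ and $q_d$.

### B. Resampling the free edges

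Add $\Pi$ to $\mathbb Q$, and give each edge an independent uniform colour 1 or 2. Let $\mathcal E_1$ be the set of free edges of colour 1 which are not in $S^2$, and define $\mathcal E_2$ symmetrically. Let $\mathcal F$ record $H$, $\Pi$, the colours, the two sets of half-edges of $\mathcal E_1$ and $\mathcal E_2$, and all the other edges with their spins.

By Lemma 8(a), given $\mathcal F$ the pairing and the values of $S^1$ on $\mathcal E_1$ have weight $u^{|S^1|}$. They are independent of the pairing and the values of $S^2$ on $\mathcal E_2$.

Call a vertex *movable* if exactly two of its half-edges are in $\mathcal E_1$ and $S^1$ vanishes on the others. Let $\mathcal F'$ record $\mathcal F$ and the values of $S^1$ at all non-movable vertices. If $D$ depends only on the lengths of the circuits of $S$, then conditional independence, symmetry and Jensen's inequality give
$$\mathbb Q[D(S^1)D(S^2)]\le\mathbb Q\big[\mathbb Q(D(S^1)\,|\,\mathcal F')^2\big].\tag{19}$$

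Let $n_*$ be the number of movable vertices. Let $2a_1$ and $2a_0$ be the numbers of occupied and of empty half-edges of $\mathcal E_1$ at the other vertices. Except with exponentially small probability,
$$n_*,\ a_0,\ a_1\ge cN.\tag{20}$$
Indeed, by Azuma's inequality $G$ has a linear number of pairwise non-adjacent vertices whose ball of radius $r$ is a $d$-regular tree. Apply Lemma 3 to $S^2$ and then to $S^1$. A positive fraction of these vertices is visited by neither configuration, and a positive fraction by $S^1$ only. By Lemma 8(b), at least half of each group has only free edges. The colouring then produces linearly many unvisited vertices with exactly two edges of colour 1. It also produces linearly many vertices of each group with all $d\ge3$ edges of colour 1.

Given $\mathcal F'$, the number $j$ of visited movable vertices has law
$$\varphi(j)\propto\binom{n_*}ju^j\,(2a_1+2j-1)!!\,(2a_0+2n_*-2j-1)!!,$$
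and $|S^1|-j$ is fixed. We have
$$\frac{\varphi(j+1)}{\varphi(j)}=u\,\frac{2+(2a_1-1)/(j+1)}{2+(2a_0-1)/(n_*-j)}.$$
Under (20) the logarithm of this ratio decreases by at least $c/N$ per step. It changes sign at a distance of order $N$ from both ends, and there it decreases by $O(1/N)$ per step. So $\varphi$ has Gaussian decay on the scale $\sqrt N$ around its mode, and
$$\varphi(j)\le CN^{-1/2},\qquad|\varphi(j+1)-\varphi(j)|\le C/N.\tag{21}$$

Deleting the edges of $\mathcal E_1$ splits $S^1$ into $m=a_1+j$ paths, which we call *segments*, and possibly some *closed* circuits which avoid $\mathcal E_1$. The length of a segment is its number of vertices. The closed circuits and $a_1$ of the segments are determined by $\mathcal F'$, and the other $j$ segments are single vertices. Given the visited vertices, the $2m$ ends of the segments are paired uniformly.

**Lemma 9** (proved in App. C). *Under $\mathbb Q$, as $N\to\infty$:*

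*(a) there is a closed circuit longer than $R$ with probability at most $CR^{-1/2}+o(1)$;*

*(b) $N^{-1}\sum_{\rm segments}(\text{length})^{5/4}$ is tight;*

*(c) the probability that there is no closed circuit is bounded below.*

Suppose that (20) holds and that there is no closed circuit. The uniform pairing produces a single circuit with probability
$$\prod_{i=2}^m\frac{2i-2}{2i-1}=\frac{1+o(1)}2\sqrt{\frac\pi m}.\tag{22}$$
Let $\Sigma_i$ be a sum of $i$ independent draws from the list of segment lengths, whose mean is $\bar l=|S^1|/m\le C$. By the Poisson limit for the short cycles of a uniform pairing, $\mathcal A_R$ has probability
$$\exp\Big(-\sum_{i\le R}\frac{\mathbb P(\Sigma_i\le R)}{2i}\Big)+o(1).\tag{23}$$
Markov's inequality $\mathbb P(\Sigma_i>R)\le i\bar l/R$ shows that the exponential lies between $c/\sqrt R$ and $C/\sqrt R$.

If the segment lengths have a bounded moment of order $5/4$, we may replace $\mathbb P(\Sigma_i\le R)$ by $\mathbb 1\{i\le R/\bar l\}$, with a total error vanishing as $R\to\infty$. To see this, use Markov's inequality for $i\le\varepsilon R$ and the weak law of large numbers for larger $i$. The exponential is then
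$$(1+o_R(1))\sqrt{\frac{|S^1|}{e^{\gamma_{\rm E}}Rm}}.\tag{24}$$
The auxiliary quantity $m$ cancels in the ratio of (22) to (24).

### C. Proof of the theorem

*Part (iii).* For $\tilde Y_R$ this is (13). By (3), $1+B_{\mathcal C}-P_{\mathcal C}\ge\max(c^{|\mathcal C|},1-2\rho^{|\mathcal C|})$, which is bounded below. Lemma 2(d) then shows that $\ln Y_R-\frac12\ln R+\sum_{|\mathcal C|\le R}P_{\mathcal C}$ is tight, uniformly in $R$. By the Poisson limit for short circuits, the last sum has variance $\mathbb E\sum P_{\mathcal C}^2+o(1)\le C$. Thus $\ln Y_R$ is tight around a deterministic value, which we must show to be bounded.

By (19), (23) and Lemma 9(c), the variable $\sqrt R\,\mu(\mathcal A_R)$ has mean at least $c$ and second moment at most $C$ under $\mathbb Q$. It therefore lies in a fixed compact subset of $(0,\infty)$ with $\mathbb Q$-probability bounded below, and hence with $\mathbb P$-probability bounded below. By (15) the deterministic value is bounded.

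*Part (ii).* First take the deterministic activity $u=u_N$ for which $\mathbb EL_{\rm B}=L$. By Lemma 2(b) and Azuma's inequality, $(L_{\rm B}-L)/\sqrt N$ is tight. Let $\chi$ be the uniform density on $[-\zeta,\zeta]$, and put
$$D(S)=N\,\mathbb 1\{S\text{ is a circuit of length }L\}-\frac12\sqrt{\frac{\pi e^{\gamma_{\rm E}}RN}L}\;\mathbb 1_{\mathcal A_R}\;\chi\Big(\frac{|S|-L}{\sqrt N}\Big).$$
The failure of (20) contributes an exponentially small amount to (19). Under (20), the bounds (21)–(23) give $|\mathbb Q(D\,|\,\mathcal F')|\le C+o(1)$, with $C$ independent of $R$ and $\zeta$.

If there is a closed circuit of length at most $R$, both terms of $D$ vanish. Suppose there is no closed circuit, and let $j_L$ be the value of $j$ for which $|S^1|=L$. By (21), (22), (24) and Lemma 9(b), both terms have conditional mean
$$\tfrac12\sqrt{\pi N/m}\;\sqrt N\varphi(j_L),$$
up to errors $O(\zeta)+o_R(1)+o(1)$ in probability. The remaining case has small probability by Lemma 9(a).

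So (17) and (19) show that $\langle D\rangle\to0$ in probability, as $N\to\infty$ and then $R\to\infty$, $\zeta\to0$. We evaluate the second term of $\langle D\rangle$ by (15) and (16), and obtain
$$N\,\frac{\mathcal N_Lu^L}Z=\frac12\sqrt{\frac{\pi N}L}\;\frac{Y_R}{\tilde Y_R}\sqrt{\frac N{2\pi V}}\;e^{-(L-L_{\rm B})^2/2V}+o(1).$$
By (iii) the main term is bounded below in probability, so the error is also a relative one. We substitute $Z\simeq2\tilde Y_RZ_{\rm B}$.

The solution $u_G$ of $L_{\rm B}=L$ is within $O(N^{-1/2})$ of $u_N$ in probability. By Taylor's formula,
$$u_N^{-L}Z_{\rm B}(u_N)\,e^{-(L-L_{\rm B})^2/2V}=(1+o(1))\,u_G^{-L}Z_{\rm B}(u_G),$$
while $V$ and $Y_R$ change by factors $1+o(1)$. This proves the first formula of (4). The second follows in the same way from $D=\sqrt N\,\mathbb 1\{|S|=L\}-\chi\big((|S|-L)/\sqrt N\big)$.

*Part (i).* The second formula is Proposition 7. For the first, Lemma 3 gives $|S^1|/N\to\ell(u)$ in $\mathbb Q$-probability. The argument above then applies to
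$$D=\sqrt N\,\mathbb 1\{S\text{ is a circuit}\}-\tfrac12\sqrt{\pi e^{\gamma_{\rm E}}R/\ell(u)}\;\mathbb 1_{\mathcal A_R}.\qquad∎$$

The corollary is proved in App. D.

## V. CONCLUSIONS AND PERSPECTIVES

For bounded degrees at least 3 and activities in $U$, the Bethe estimate plays the role that the expectation plays in regular graphs. It contains all the large fluctuations of the number of long circuits. The remaining factors have separate origins:

- $2$ comes from parity;
- $(2\pi V)^{-1/2}$ comes from fixing the length;
- $\frac12\sqrt{\pi/L}$ comes from asking for a single circuit;
- $Y_R$ comes from the short circuits of the graph.

The main limitation is Lemma 1, which keeps all messages in a compact interval. For activities outside $U$, or with vertices of degree 2 or of unbounded degree, rare regions may carry extreme messages. We expect (4) to remain true for Poissonian graphs at all lengths strictly between zero and the maximal one, but have not proved it. Hamiltonian circuits would require a different argument, since the contraction in (2) is lost at $u=\infty$.

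## APPENDIX A: ESTIMATES ON THE BP FIXED POINT

*Lemma 2(a).* Differentiating (1) and using (2) gives the first bound. The second is clear. By the symmetry in (2), the probability of a trajectory of the walk is within a constant factor of that of the reversed trajectory. The reversed trajectories start at $b$, so $\sum_h\gamma_{hb}\le C\sum_j\rho^j$.

The functions $\ln K_{hk}$, $\ln P_{hk}$ and $B_{hk}/K_{hk}$ are smooth in the arguments of $y_h$. As $K\ge c$, their derivatives in $\ln z_b$ are $O(\gamma_{hb})$.

Let $\mathcal G_{hl}$ be the expected number of entries through $l$ of the walk started at $h$. Then
$$\Big|\frac{\partial\gamma_{hb}}{\partial\ln z_c}\Big|\le C\sum_l\mathcal G_{hl}\,\gamma_{lc}\,\gamma_{lb}.$$
The Markov property gives $\mathcal G_{hl}\gamma_{lb}\le\gamma_{hb}/(1-\rho)$. The right side is thus at most $C\gamma_{hb}\sum_l\gamma_{lc}\le C\gamma_{hb}$, and by symmetry at most $C\gamma_{hc}$.

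*Lemma 2(b).* Cut an edge and give each new terminal the message it was receiving. The fixed point is unchanged, and $Z_{\rm B}$ is multiplied by $1+y_hy_{\bar h}$. Moving the two fields to 1 changes $\ln Z_{\rm B}$ and $\sum_hx_h$ by $O(1)$. With unit fields, joining two terminals can only decrease $Z$.

*Lemma 2(c).* Summing over the configurations of $F$ gives
$$Z'\langle f\rangle'=Z\;\frac{Z(\Gamma)}{\prod_{c\in A}(1+y_c)}\;\nu\Big[f\frac{\mu(s)}{\beta(s)}\Big].$$
Let $z_c$ and $y'_c$ be the messages entering and leaving $F$ in $F'$. Then
$$Z'_{\rm B}=\frac{Z_{\rm B}(F;z)\,Z_{\rm B}(\Gamma;y')}{\prod_c(1+z_cy'_c)}.$$
While the fields on $A$ move from 1 to $z$, the outgoing messages on $A$ change by $O(\gamma_A)$, by part (a). Integrating $\partial\ln Z_{\rm B}/\partial\ln z_c=x_c$ gives
$$Z_{\rm B}(F;z)=e^{O(\gamma_A)}Z_{\rm B}\prod_c\frac{1+z_cy_c}{1+y_c}.$$
The first formula of (5) follows. For a direct edge the same computation applies with $Z(\Gamma)=Z_{\rm B}(\Gamma)=1+y_ay_b$. The second formula is the orthogonal expansion of $\mu/\beta$ under $\beta$.

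*Lemma 2(d).* Let $E$ be the number of edges. If $E<2k$, the expected number of circuits is $o(1)$. Otherwise cut two uniform oriented edges $(a,b)$ and $(c,c')$. Let $\sigma_{ab}$ be the sum, over the paths of $k$ vertices from $a$ to $b$ in the cut fragment, of the products of the $K_{hl}$.

A circuit through the first edge avoids the second with probability at least $1/2$. By (a) and (b), $k\,\mathbb E\sum K_{\mathcal C}\le CE\,\mathbb E\sigma_{ab}$. The four terminals are exchangeable, so $\mathbb E\sigma_{ab}=\mathbb E\sigma_{ac}$. In the uncut fragment the paths of $k$ vertices from $a$ have total weight at most 1, and $c$ is uniform among $2E-2$ half-edges. Hence $\mathbb E\sigma_{ac}\le C/E$. The proof for $P$ is identical.

*The variance $V$.* Differentiating the contracting equations (1) shows that the derivatives of the messages in $\ln u$, of any fixed order, are bounded. Those of $\ln Z_{\rm B}$ are therefore $O(N)$.

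For the lower bound put $\lambda_h=\ln(\sqrt u\,\hat y_h)$, and denote derivatives in $\ln u$ by dots. Then $\dot x_{\partial i}=\Sigma_i\dot\lambda_{\partial i}$, where the covariance matrix $\Sigma_i$ of the vertex belief has diagonal entries $v_h$ and off-diagonal entries $v_hB_{hk}$. On an edge $e=\{h,\bar h\}$ we have $\dot x_e/v_e=\dot\lambda_h+\dot\lambda_{\bar h}-1$. Thus
$$\mathcal H\dot x=\mathbf 1,\qquad\mathcal H=\sum_i\Sigma_i^{-1}-\mathrm{diag}(1/v_e).$$
By (2), $\Sigma_i$ lies between $(1\mp\rho)\,\mathrm{diag}(v_h)$. So $\mathcal H$ lies between $\big(\frac2{1\pm\rho}-1\big)\mathrm{diag}(1/v_e)$, and $V=\mathbf 1^{T}\mathcal H^{-1}\mathbf 1\ge cN$.

## APPENDIX B: A LARGE DEVIATION BOUND

We prove Lemma 3. Give each occupied half-edge an extra weight $e^{\theta\alpha_h}$. Attach to each vertex an extra terminal with a small field $\zeta$, which can only increase the partition function. Call $\hat Z$ and $\hat Z_{\rm B}$ the resulting quantities.

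For small $\theta$ and $\zeta$ the interval $I$ is still invariant, and the fixed point moves by $O(\theta+\zeta)$. Hence
$$\ln\hat Z_{\rm B}\le\ln Z_{\rm B}+\theta\sum_h\alpha_hx_h+C(\theta^2+\zeta)n.$$

Now let the activity $u'$ vary in $[u_0,u]$. Up to the half-edge weights, the recursion is
$$g=\frac{u'(e_1+\zeta)}{1+u'\zeta e_1+u'e_2}.$$
Its value is at most $\max(u'\zeta,1/\zeta)$ whatever the inputs, including the values $0$ and $\infty$ which describe a feasible boundary condition. A second step bounds it below. From then on the messages stay in a compact subset of $(0,\infty)$, on which the computation (2) gives a contraction.

So the fixed point is unique. Moreover, the true marginal of a vertex whose ball of radius $R$ is a tree differs from its belief by $o_R(1)$, uniformly in $\alpha$ and $u'$.

At $u'=u_0$ small, both $\ln\hat Z$ and $\ln\hat Z_{\rm B}$ are $O(u_0n)$. Their derivatives in $\ln u'$ are the sums of the vertex marginals and of the vertex beliefs. We integrate from $u_0$ to $u$, with $u_0$ small and then $R$ large. This gives $\ln\hat Z\le\ln\hat Z_{\rm B}+\theta^2n$, provided that at most $\delta n$ balls of radius $R$ fail to be trees, for some $\delta>0$. With $\zeta=\theta^2$ and $\theta$ a small multiple of $\varepsilon$, Markov's inequality gives the stated bound.

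Let $\mathcal X$ be the event that the proviso fails. On $\mathcal X$ there are $j=\lfloor\delta'n\rfloor$ disjoint circuits of length at most $2R+1$, for some small $\delta'>0$. A first moment bound gives this probability at most $C_R^j/j!$. This is smaller than any exponential in $n$, while $W\le C^n$.

For the last claim of the lemma, take for $\alpha_h$ the sign of $m_h$. If $\sum|m_h|\ge2\varepsilon n$, then $\mu(\sum\alpha_h\xi_h\ge\varepsilon n)\ge\varepsilon/d_+$. So $W$ is exponentially small outside $\mathcal X$.

## APPENDIX C: LONG PATHS CONTAIN FREE EDGES

We prove Lemma 9 by an insertion argument in the manner of Kesten's pattern theorem [23].

The *state* of an edge is $(S_e^1,S_e^2)$, and an edge is *good* if it is regular and in state $(1,0)$. A *switching* re-pairs the half-edges of two or three edges in the same state. By Lemma 2(b) it changes the weight $\mathbb Q(G,S^1,S^2)$ by a bounded factor. It changes the regularity of $O(1)$ edges.

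A *piece* is a subpath of $S^1$ with $2r+3$ edges, whose middle edge is good and has a tree neighbourhood of radius $r+1$. Let $\mathcal B_\theta$ be the event that, for each of the states $(1,0)$ and $(1,1)$, at least $\theta N$ pieces have both end edges in that state.

In a $d$-regular tree with fields in $I$, both patterns have probability bounded below. Proposition 7 for two balls and Chebyshev's inequality thus give $\mathbb Q(\mathcal B_\theta)\to1$ for some $\theta>0$.

A *window* is a directed subpath of $S^1$ with $k$ vertices. Let $w_k(j)$ be the number of windows with at most $j$ good edges. We claim that
$$\mathbb Q[w_k(j);\mathcal B_{\theta/2}]\le CN(j+1)/k.\tag{C1}$$
As $w_k\le2N$, we may assume that $j+1\le ck$ with $c$ small.

Choose an edge $e$ of the window. Choose a piece which is disjoint from the window, whose neighbourhood avoids $e$, and whose end edges have the state of $e$. There are at least $c'kN$ such choices. By a switching, insert the interior of the piece in place of $e$ and close the gap it leaves. Its middle edge remains good.

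To undo the operation it suffices to know the start of the window, the rank of the middle edge among the first $j+O(1)$ good edges from there, and the oriented edge closing the gap. This makes $O(N^2(j+1))$ possibilities, and (C1) follows by double counting.

Let $c_k(j)$ be the number of circuits of $S^1$ with length in $[k,2k)$ and at most $j$ good edges. Then
$$\mathbb Q[c_k(j);\mathcal B_\theta]\le C(j+1)/k.\tag{C2}$$
For $k\ge\theta N/8$ this follows from (C1), since each such circuit contains at least $k$ windows. For smaller $k$, switch one of its edges with an edge in the same state outside it. There are at least $ckN$ choices. The circuit becomes a path which begins with a window having at most $j+O(1)$ good edges. This window and the length of the circuit determine the inverse operation, so (C1) gives (C2).

Given $(G,S^1,S^2)$, Lemma 8(b) and the colouring show that a set of $j$ good edges misses $\mathcal E_1$ with probability at most $2e^{-c_1j}$. We apply (C1) and (C2) with $j=\sqrt k$, and (C2) also with $j=2k$. On $\mathcal B_\theta$, the expected number of windows missing $\mathcal E_1$ is $O(N/\sqrt k)$, and that of closed circuits with length in $[k,2k)$ is $O(1/\sqrt k)$.

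Summing the second bound over dyadic $k$ proves (a). A segment of length $l\ge2k$ contains at least $l/2$ windows missing $\mathcal E_1$, so the first bound proves (b).

For (c), let $\Xi=\sum_{\mathcal C\subset S^1}e^{-c_1j(\mathcal C)}$, where $j(\mathcal C)$ is the number of good edges of $\mathcal C$. The conditional probability that some circuit is closed is at most $2\Xi$. By (C2), for a large fixed $R$ the following hold together with probability at least $1/2$:

- $\mathcal B_\theta$ occurs;
- at most $R^{1/4}$ circuits of $S^1$ are shorter than $R$;
- the other circuits contribute at most $e^{-c_1\sqrt R/4}$ to $\Xi$.

Merge the short circuits one by one into long ones. Each merging can be done in at least $cN$ ways and undone in $O(RN)$ ways. The resulting configurations therefore have total probability bounded below. They satisfy $\Xi\le e^{CR^{1/4}-c_1\sqrt R/4}\le1/4$, which proves (c).

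## APPENDIX D: GAUSSIAN FLUCTUATIONS

By Sec. IV C, $\ln\mathcal N_L-\ln Z_{\rm B}(u_N)+L\ln u_N+\ln N$ is tight. It is thus enough to treat $\ln Z_{\rm B}(u_N)$.

For bounded degrees, the configuration model can be made simple by a tight number of switchings, with a result at total variation distance $o(1)$ from the uniform simple graph [24]. By Lemma 2(b) we may therefore work in the configuration model.

Consider the martingale $\mathbb E[\ln Z_{\rm B}(G)\,|\,F_t]$. A uniform completion of $F_t$ becomes a uniform completion containing the edge $ab$ under the switching $\{ac,bc'\}\to\{ab,cc'\}$. The increments are thus bounded. By the computation of $Z'_{\rm B}$ in App. A, they equal
$$\mathbb E\Big[\ln\frac{(1+y_ay_b)(1+y_cy_{c'})}{(1+y_ay_c)(1+y_by_{c'})}\ \Big|\ F_t,a,b\Big]+o(1)$$
in probability, the messages being those of the completion.

Let $t/N\to\theta>0$. Each message is determined up to $O(\rho^R)$ by a ball of radius $R$. The conditional joint law of the four balls is asymptotically determined by the neighbourhoods of $a$ and $b$ in $F_t$ and by the local statistics of $F_t$, which converge in probability. The conditional variance of the increment therefore converges to a deterministic value $s^2(\theta)$. The martingale central limit theorem gives a Gaussian limit of variance $\frac12\int s^2(\theta)\,d\theta$.

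As $\theta\to0$, $s^2(\theta)$ tends to the variance of the doubly centred kernel $\ln(1+yy')$, where $y,y'$ are independent and follow the limiting law of a message. Since $(1+y^2)(1+y'^2)>(1+yy')^2$ for $y\ne y'$, this variance is positive unless that law is a point mass. By (1), a point mass at $y$ requires
$$uy^2=\frac{2\,(u(d-1)-1)}{(d-1)(d-2)}$$
for every $d$ with $q_d>0$. This proves the corollary.
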